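# THE LIMIT OF GOLD PANNING: FROM A UNIFORM PRIOR, ADAPTIVE REORDERING GAINS AT MOST e/(e−1) TIMES THE INFORMATION OF SHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gold Panning Bandits model the context positions of a language model as calibrated, conditionally independent detectors of document relevance. We ask how much more information adaptive reordering can collect than random shuffling. When the relevance states are independent and uniform, the worst-case ratio is exactly $e/(e-1)\approx1.58$. The bound holds for every number of documents, every horizon, every policy and all detectors with finitely many outcomes, symmetric or not. Results on stochastic submodular maximization do not apply, because repeated tests of a document are correlated and information gain is not adaptive submodular. Under the same prior, the largest possible query speedup for reaching expected entropy $\varepsilon$ per document is $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. If each document is instead independently relevant with probability $p\le1/2$, the worst-case information ratio is $\Theta(\log(1/p))$.

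## 1 INTRODUCTION

Language models notice a relevant document more readily in some context positions than in others. Permutation Self-Consistency (PSC) responds by querying several random orderings (Tang et al., 2024). Byerly & Khashabi (2025) choose each ordering in light of earlier answers. Starting from belief $1/2$ for every document, their GOLD PANNING rule sends the most uncertain documents to the most diagnostic positions, with the aim of reducing total entropy.

Their comparisons with PSC and with the optimal matching each concern a single round. Over many rounds, a policy could plan ahead, and small advantages might compound. This leaves a basic question open: *how far beyond shuffling can any reordering policy go?*

The difficulty is that the value of a position changes as evidence arrives. A position that never gives false positives is most informative at a belief below $1/2$, and an adaptive policy can steer documents toward such beliefs. We handle this by giving each detector a *price* that does not depend on the belief. Every policy must pay a minimum total price for its information, and shuffling turns the same total into a guaranteed amount of information.

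**Our main result is that, from the uniform prior, shuffling collects at least a $1-1/e$ fraction of the information of any policy, and that this constant is optimal.** We also show the following. **(a)** If detectors may have three outcomes, no other non-adaptive schedule has a better guarantee. **(b)** From the uniform prior, the worst-case query speedup at entropy target $\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)$. **(c)** For independent priors $p\le1/2$, the worst-case information ratio is $\Theta(\log(1/p))$. **(d)** With asymmetric detectors, GOLD PANNING itself can collect $O(\log N)$ bits about $N$ documents while shuffling collects $N-o(1)$.

## 2 GOLD PANNING BANDITS OVER MANY ROUNDS

We state the model (§2.1), introduce convenient coordinates (§2.2), and explain why the standard argument falls short (§2.3).

### 2.1 FORMAL PROBLEM DEFINITION

**Items and detectors.** There are $N$ items with independent states $Z_i\in\{0,1\}$. The states are uniform everywhere except in Theorem 4.3. There are $N$ known detectors. Detector $j$ is a pair $(P_j,Q_j)$ of distributions on a finite set, giving its outcome law in states 1 and 0. In the original model, $P_j=\mathrm{Ber}(\mathrm{TPR}_j)$ and $Q_j=\mathrm{Ber}(\mathrm{FPR}_j)$.

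**Policies.** In each round, a policy matches items to detectors one-to-one, using the history and an independent random seed. Given the states and the matching, outcomes are drawn independently of each other and of the past. A *non-adaptive* policy uses only its seed. PSC uses independent uniform permutations with Bayesian updating, as in the simulations of Byerly & Khashabi (2025). GOLD PANNING matches items in decreasing order of entropy to detectors in decreasing order of $|\mathrm{TPR}_j-\mathrm{FPR}_j|$.

**Objective.** The likelihood factors over items, so the posterior after $t$ rounds is a product of beliefs $b_{t,i}$. Let $h$ be binary entropy in bits. The mean residual entropy and the information of a policy $\pi$ are
$$\mathcal H_T(\pi)=\frac1N\sum_i\mathbb E\,h(b_{T,i}),\qquad \mathcal I_T(\pi)=I(\mathbf Z;\text{history through round }T).$$
Under the uniform prior, $\mathcal I_T=N(1-\mathcal H_T)$.

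For a fixed policy, these quantities are continuous in the detector parameters. When proving general inequalities, we may therefore assume that all $P_j(o)$ and $Q_j(o)$ are positive.

### 2.2 BELIEF UPDATES AND INFORMATION GAIN

Represent a belief $b$ by $x=\frac12\ln\frac b{1-b}$. For an outcome $o$ of a detector $(P,Q)$, put
$$y_o=\tfrac12\ln\frac{P(o)}{Q(o)},\qquad w_o=\sqrt{P(o)Q(o)}.$$
Since $P$ and $Q$ sum to one,
$$\sum_ow_o\cosh y_o=1,\qquad\sum_ow_o\sinh y_o=0.\tag1$$
Bayes' rule moves
$$x\longmapsto x+y_o\quad\text{with probability}\quad w_o\,\frac{\cosh(x+y_o)}{\cosh x}.\tag2$$
The entropy is $h(b)=g(x)/\cosh x$, where
$$g(x)=\frac{\cosh x\,\ln(2\cosh x)-x\sinh x}{\ln2}.\tag3$$

### 2.3 THE CHALLENGE

The natural price of a detector is its squared Hellinger distance $1-\sum_ow_o$. This yields
$$\mathcal H_T(\mathrm{PSC})\le\exp\big(-1+\sqrt{\mathcal H_T(\pi)}\big),$$
as shown in Appendix D. The square root spoils the constant. At $\mathcal H_T(\pi)=0.01$, the implied information ratio is below $0.6$.

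The sharp constant requires linear dependence on $\mathcal H_T(\pi)$ near zero. The price must therefore behave like Shannon information on nearly conclusive outcomes, while remaining valid at every belief.

## 3 THE PRICE OF A DETECTOR

Let $K=7/6$ and $t_1=\ln(7/2)$, and define
$$\kappa(t)=K\min\{1,e^{t_1-|t|}\},\qquad D(y)=\int_0^{|y|}\kappa(t)\sinh(|y|-t)\,dt.$$
The *price* of a detector and the *budget per item* over $T$ rounds are
$$c(P,Q)=\sum_ow_oD(y_o),\qquad v=\frac TN\sum_{j=1}^Nc(P_j,Q_j).$$
A useless detector has price 0, and the price tends to 1 as a detector becomes perfect. Each round uses every detector once, so all policies have the same budget.

**Proposition 3.1** (What Any Policy Must Pay). *Under the uniform prior, every policy satisfies*
$$v\ge1-\ln\big(1+(e-1)\mathcal H_T(\pi)\big).$$

**Proposition 3.2** (What Shuffling Receives). *Under the uniform prior,*
$$\mathcal H_T(\mathrm{PSC})\le e^{-\min\{v,1\}}.$$

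Appendix B proves the first proposition with potentials whose expected decrease never exceeds the price. Appendix C proves the second by a Fourier argument that reduces every detector profile to an inequality in one variable.

## 4 THEORETICAL ANALYSIS

**Theorem 4.1** (Sharp Limit on Adaptive Reordering). *Let the states be independent and uniform. For all $N$ and $T$, all detectors and every policy $\pi$,*
$$\mathcal I_T(\mathrm{PSC})\ge(1-1/e)\,\mathcal I_T(\pi).$$
*The constant cannot be increased, even for symmetric binary detectors. If three-outcome detectors are allowed, it cannot be increased by replacing PSC with the best non-adaptive policy.*

*Proof.* Write $H=\mathcal H_T(\pi)$. The right side of Proposition 3.1 is at most 1, so it also bounds $\min\{v,1\}$ from below. Proposition 3.2 then gives
$$1-\mathcal H_T(\mathrm{PSC})\ge1-\frac{1+(e-1)H}{e}=(1-1/e)(1-H).$$
The examples in §5.1 prove the two optimality claims. □

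Thus no improvement to the matching step, and no amount of lookahead, can collect more than about 58.2% more information than shuffling. We next fix the target entropy and compare numbers of queries.

**Theorem 4.2** (Largest Possible Query Savings). *Let the states be independent and uniform, and let $0<\varepsilon<1$. If some policy has $\mathcal H_T(\pi)\le\varepsilon$, then $\mathcal H_S(\mathrm{PSC})\le\varepsilon$ for*
$$S=\left\lceil T\,\frac{\ln(1/\varepsilon)}{1-\sqrt\varepsilon}\right\rceil.$$
*There are instances on which the ratio of the rounds needed by PSC and by GOLD PANNING tends to $\ln(1/\varepsilon)/(1-\varepsilon)$.*

The proof is in Appendix D. The last theorem, proved in Appendix E, shows how the information ratio grows when relevant documents are rare.

**Theorem 4.3** (Sparse Priors). *Let the states be independent with $\Pr(Z_i=1)=p\in(0,1/2]$. Over all $N$, $T$, detectors and policies with $\mathcal I_T(\mathrm{PSC})>0$,*
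$$\sup\frac{\mathcal I_T(\pi)}{\mathcal I_T(\mathrm{PSC})}=\Theta\big(\log(1/p)\big),$$
*with absolute implied constants. The lower bound holds for binary detectors.*

## 5 EXTREMAL EXAMPLES

### 5.1 THE CONSTANT IS OPTIMAL

**One perfect position.** Give one detector $(\mathrm{TPR},\mathrm{FPR})=(1,0)$ and all others $(1/2,1/2)$. GOLD PANNING resolves one new item per round, so it collects $N$ bits in $N$ rounds. Shuffling has $\mathcal H_T=(1-1/N)^T$. At $T=N$, the information ratio tends to $1-1/e$.

**One erasing position.** This example adapts the coverage instance of Asadpour & Nazerzadeh (2016). One detector reveals the state with probability $1/N$ and otherwise returns a blank. The others are useless, and $T=N^2$.

Testing each item until it is revealed collects $\mathbb E\min\{X,N\}\ge N-\sqrt N$ bits, where $X\sim\mathrm{Bin}(N^2,1/N)$. A fixed schedule that gives item $i$ the useful detector $n_i$ times collects
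$$\sum_i\big(1-(1-1/N)^{n_i}\big)\le N\big(1-(1-1/N)^N\big)$$
bits, by concavity and $\sum_in_i=N^2$. Averaging over the seed covers all non-adaptive policies.

### 5.2 THE SORTING RULE HAS NO SUCH GUARANTEE

**Proposition 5.1.** *For each $N\ge3$ there are binary detectors and a horizon for which, under the uniform prior, GOLD PANNING collects at most $6\log_2N+3$ bits, while PSC collects $N-o(1)$ bits as $N\to\infty$.*

*Proof.* Let $d=N^{-4}$ and $T=N^6$. Detector 1 has parameters $(d,0)$, and the others have $(1/2+d,1/2-d)$.

Under PSC, a relevant item fails to trigger detector 1 with probability $(1-d/N)^T\le e^{-N}$. An irrelevant item never triggers it. Fano's inequality gives $\mathcal I_T(\mathrm{PSC})\ge N(1-h(e^{-N}))$.

Under GOLD PANNING, detector 1 receives the item of least entropy. Once it first fires, at a time $\tau\in\{1,\dots,T,\infty\}$, it receives a resolved item forever and yields no further information. By the chain rule, its total contribution is at most the entropy of $\tau$, hence at most $\log_2(T+1)$. Each other test contributes at most $1-h(1/2+d)\le4d^2$. The total is at most $\log_2(N^6+1)+4/N$. □

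This profile also shows that the one-step comparison in Theorem 4.1 of Byerly & Khashabi (2025) needs a further assumption, such as symmetry. At beliefs $(1,\frac12,\dots,\frac12)$, their rule gains at most $4Nd^2$. A random permutation gains at least $(1-1/N)d/2$, which is larger.

## 6 RELATED WORK

**Reordering under position bias.** The model, the prior and the entropy objective are those of Byerly & Khashabi (2025). A revised version of their paper adds a rule that sorts by belief. It also proves an $O(\log N)$ identification bound, assuming that the relevant document receives sufficiently informative positions. Our results limit what all policies can achieve.

**Adaptivity gaps.** Asadpour & Nazerzadeh (2016) proved a gap of $e/(e-1)$ for monotone submodular functions of *independent* variables under a matroid constraint. They also showed that the gap can be unbounded without independence. Adaptive submodularity (Golovin & Krause, 2011) allows dependence, but fails here: an outcome that contradicts earlier evidence makes the next test more valuable. Krause & Guestrin (2005) proved submodularity of information for *fixed* sets of conditionally independent tests, and we use a special case. Chen et al. (2015) compared greedy and optimal adaptive policies, with a guarantee that depends on the noise. Naghshvar & Javidi (2013) studied adaptivity gains as the error probability vanishes. We know of no earlier sharp finite-horizon constant for the present problem.

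**Information inequalities.** The Fourier formula for $g$ is the spectral representation of the Jensen–Shannon divergence (Fuglede & Topsøe, 2004). Our sign-change argument is in the style of Karlin & Novikoff (1963). Theorems 4.2 and 4.3 use the familiar idea of adding Hellinger distances along an interactive transcript (see Jayram, 2009). Gains from adaptivity under sparsity are known in other sensing models (Haupt et al., 2011). The main new ingredients are the price in §3 and the two propositions that it satisfies.

## 7 CONCLUSION

From the uniform prior, the worst-case information advantage of adaptive reordering over shuffling is exactly $e/(e-1)$. GOLD PANNING already approaches this factor on a profile with one perfect position, and no policy exceeds it on any profile. With independent sparse priors, the possible advantage grows logarithmically in the sparsity.

## A BASIC IDENTITIES

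For a bounded, continuous, even function $\rho\ge0$, define
$$G_\rho(x)=\frac12\int_{\mathbb R}e^{-|x-t|}\rho(t)\,dt,\qquad m(\rho)=G_\rho(0)=\int_0^\infty\rho(t)e^{-t}\,dt.$$
The function $G=G_\rho$ is even and is the unique bounded solution of $G-G''=\rho$. It satisfies
$$G(x)\cosh y+G'(x)\sinh y-G(x+y)=\int_0^y\rho(x+t)\sinh(y-t)\,dt.\tag4$$
Indeed, as functions of $y$, both sides solve $F''-F=\rho(x+y)$ with $F(0)=F'(0)=0$.

**Entropy.** Differentiating (3) gives $g-g''=\operatorname{sech}/\ln2$. Since $g$ is bounded, $g=G_{\operatorname{sech}/\ln2}$. The Fourier formula $\operatorname{sech}x=\frac12\int e^{i\omega x}\operatorname{sech}(\pi\omega/2)\,d\omega$ now yields
$$g(x)=\mathbb E\,e^{i\Omega x}=\mathbb E\cos(\Omega x),\qquad\Omega\text{ with density }\frac{\operatorname{sech}(\pi\omega/2)}{2\ln2\,(1+\omega^2)}.\tag5$$
This is a probability density because $g(0)=1$. In particular, $g\le1$, and
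$$\mathbb E\,\Omega^2=-g''(0)=1/\ln2-1<0.443.$$

**Price.** We have $m(\kappa)=K(1-e^{-t_1}/2)=1$. Put $\gamma=G_\kappa$. Equation (4) at $x=0$ gives $D(y)=\cosh y-\gamma(y)$. Since $\kappa\le K$,
$$D(y)\le K(\cosh y-1),\quad\text{with equality for }|y|\le t_1.\tag6$$
Thus $D(t_1)=25/24$ and $\gamma(t_1)=143/168$. Solving $\gamma-\gamma''=\frac{49}{12}e^{-y}$ on $[t_1,\infty)$ with $\gamma$ bounded gives
$$\gamma(y)=e^{-y}\Big(\tfrac{143}{48}+\tfrac{49}{24}(y-t_1)\Big),\qquad y\ge t_1.\tag7$$

## B PROOF OF PROPOSITION 3.1

### B.1 POTENTIALS CONTROLLED BY THE PRICE

Call a continuous even function $\rho\ge0$ *admissible* if:

1. $\rho\le K$;
2. $e^t\rho(t)$ is nondecreasing on $\mathbb R$;
3. $W_\rho(x):=\int_0^\infty\rho(x+t)e^{-t}\,dt\le\cosh x$ for every real $x$.

**Lemma B.1.** *If $\rho$ is admissible and $\rho\le A\operatorname{sech}$, then every policy satisfies*
$$v\ge m(\rho)-(A\ln2)\,\mathcal H_T(\pi).$$

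*Proof.* Let $\Phi=G_\rho/\cosh$. By (1), (2) and (4), one test at belief $x$ decreases $\Phi$ in expectation by
$$\frac1{\cosh x}\sum_ow_o\int_0^{y_o}\rho(x+t)\sinh(y_o-t)\,dt.$$
We claim that each integral is at most $D(y_o)\cosh x$. The reflection $(x,y_o)\mapsto(-x,-y_o)$ lets us assume $y=y_o>0$. Put
$$\delta(t)=\kappa(t)\cosh x-\rho(x+t).$$
The claim is that $\int_0^y\delta(t)\sinh(y-t)\,dt\ge0$.

By condition 1, $\delta\ge0$ on $[0,t_1]$. By condition 2, $e^t\delta(t)$ is nonincreasing on $[t_1,\infty)$. If $\delta$ is never negative, the claim is immediate. Otherwise there is an $s$ with $\delta\ge0$ on $[0,s]$ and $\delta\le0$ on $[s,\infty)$.

The function $\lambda(t)=\frac12\max\{e^y-e^{2t-y},0\}$ is nonnegative and nonincreasing. Therefore
$$\int_0^y\delta(t)\sinh(y-t)\,dt=\int_0^\infty\delta(t)e^{-t}\lambda(t)\,dt\ge\lambda(s)\int_0^\infty\delta(t)e^{-t}\,dt.$$
The last integral equals $\cosh x-W_\rho(x)$, which is nonnegative by condition 3. This proves the claim.

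Hence a test decreases $\Phi$ in expectation by at most its price. Summing over items and rounds gives
$$m(\rho)-\frac1N\sum_i\mathbb E\,\Phi(x_{T,i})\le v.$$
Finally, $\rho\le A\operatorname{sech}$ implies $G_\rho\le(A\ln2)g$, so $\Phi(x)\le(A\ln2)h(b)$. □

### B.2 FOUR ADMISSIBLE FUNCTIONS

For $0<r\le1$, let
$$A_r=\tfrac K2(r+1/r),\qquad\rho_r=\min\{K,A_r\operatorname{sech}\}.$$
The two branches meet at $|t|=\ln(1/r)$, and
$$m(\rho_r)=K(1-r)+A_r\ln(1+r^2).$$
Conditions 1 and 2 hold, since a minimum of nondecreasing functions is nondecreasing.

Condition 3 holds whenever $m=m(\rho_r)\le71/72$. For $x\ge0$, monotonicity of $\rho_r$ gives $W_{\rho_r}(x)\le m\le1$. For $x<0$, we have $W_{\rho_r}(x)\le K-(K-m)e^x$, while the AM–GM inequality gives
$$\cosh x+(K-m)e^x\ge\sqrt{1+2K-2m}\ge K.$$

For $r=\frac13,\frac12,1$, the values of $m(\rho_r)$ are $0.9826\ldots$, $0.9087\ldots$ and $K\ln2=0.8086\ldots$. All are below $71/72$. With $H=\mathcal H_T(\pi)$, Lemma B.1 yields
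$$v\ge0.982-1.348H,\qquad v\ge0.908-1.011H,\qquad v\ge0.808(1-H).\tag8$$

The sharp constant also requires a bound that is exact at $H=0$. For $r\in[3/11,1/3]$, let $\rho_r^*(t)=\min\{e^{|t|},\rho_r(t)\}$. Then
$$m(\rho_r^*)=m(\rho_r)-(K-1-\ln K).$$
This equals $1.0008\ldots$ at $r=3/11$ and $0.9701\ldots$ at $r=1/3$. Choose $r$ between them with $m(\rho_r^*)=1$.

Conditions 1 and 2 hold as before. To check condition 3, write $W=W_{\rho_r^*}$.

- For $x\le0$, we have $W(x)\le e^x\big(1+\int_0^{|x|}e^{2t}\,dt\big)=\cosh x$.
- For $0\le x\le\ln K$, we have $W(x)=e^x(1-x)\le1$.
- On $[\ln K,\infty)$, the function $\rho_r^*$ is nonincreasing, so $W(x)\le W(\ln K)\le1$.

Since $A_r\ln2\le A_{3/11}\ln2<1.6$, Lemma B.1 gives
$$v\ge1-1.6H.\tag9$$

### B.3 COMBINING THE BOUNDS

The function $f(H)=1-\ln(1+(e-1)H)$ is convex. A line therefore dominates it on an interval if it does so at both endpoints. The lines in (8) and (9) cover $[0,1]$ as follows.

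| Interval | Line | Line at the endpoints, at least | $f$ at the endpoints, at most |
|---|---|---|---|
| $[0,\ 0.08]$ | $1-1.6H$ | $1,\ 0.872$ | $1,\ 0.8713$ |
| $[0.08,\ 0.22]$ | $0.982-1.348H$ | $0.874,\ 0.685$ | $0.8713,\ 0.680$ |
| $[0.22,\ 0.45]$ | $0.908-1.011H$ | $0.685,\ 0.453$ | $0.680,\ 0.428$ |
| $[0.45,\ 1]$ | $0.808(1-H)$ | $0.444,\ 0$ | $0.428,\ 0$ |

Hence $v\ge f(H)$. □

## C PROOF OF PROPOSITION 3.2

### C.1 A ONE-VARIABLE INEQUALITY

For $y\ne0$, let
$$R_y(\omega)=\frac{\cosh y-\cos\omega y}{D(y)}\ge0.$$

**Lemma C.1.** *For every $y\neq0$, we have $\mathbb E\,e^{-R_y(\Omega)}\le1/e$.*

*Proof.* By symmetry, assume $y>0$. Set
$$U_y=1-R_y(\Omega)=\frac{\cos\Omega y-\gamma(y)}{D(y)}.$$
We must show that $\mathbb E\,e^{U_y}\le1$. By (6), $U_y\le1-1/K=1/7$. The function $(e^z-1-z)/z^2$ is increasing, so $e^z\le1+z+0.525z^2$ for $z\le1/7$. Using (5),
$$\mathbb E\,e^{U_y}\le1-\frac1{D(y)}\Big(\gamma(y)-g(y)-\frac{0.525\,V}{D(y)}\Big),\tag{10}$$
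where
$$V=\mathbb E\big(\cos\Omega y-\gamma(y)\big)^2=\tfrac12+\tfrac12g(2y)-\gamma(y)\big(2g(y)-\gamma(y)\big).$$

**Step 1: $y\ge t_1$.** Write $y=t_1+\tau$ and $q=e^{-y}=\frac27e^{-\tau}$. Equation (3) becomes
$$g(y)=\frac q{2\ln2}\Big(2y+\frac{(1+q^2)\ln(1+q^2)}{q^2}\Big).$$
The inner fraction lies between $1$ and $1+q^2/2$. Together with (7) and $t_1=1.25276\ldots$, this gives
$$\begin{aligned}
2.528+1.442\tau&\le g(y)/q\le2.559+1.443\tau,\\
2.979+2.041\tau&\le\gamma(y)/q\le2.980+2.042\tau,
\end{aligned}$$
and $g(2y)/q^2\le4.34+2.886\tau$. Consequently,
$$\gamma(y)-g(y)\ge q(0.42+0.598\tau),$$
and
$$V\le\tfrac12-q^2\big[(2.979+2.041\tau)(2.076+0.842\tau)-2.17-1.443\tau\big]\le\tfrac12-4q^2(1+\tau).$$
Since $(1+\tau)e^{-2\tau}\ge1-\tau$ for $\tau\ge0$,
$$V\le\tfrac12-\tfrac{16}{49}(1-\tau)\le0.174+0.327\tau.$$

Next, $e^{-y}D(y)=\frac12\int_0^y\kappa(t)(e^{-t}-e^{t-2y})\,dt$ is nondecreasing in $y$ and equals $25/84$ at $t_1$. So $1/D(y)\le3.36q$, and
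$$0.525\,V/D(y)\le q(0.31+0.58\tau).$$
Substituting into (10) gives
$$\mathbb E\,e^{U_y}\le1-0.11\,q/D(y)<1.$$
At $y=t_1$ we have $q/D=48/175$, so $\mathbb E\,e^{U_{t_1}}\le0.97$.

**Step 2: $0<y<t_1$.** By (6), on $(0,t_1]$,
$$R_y(\omega)=\frac1K\Big(1+\frac{\sin^2(\omega y/2)}{\sinh^2(y/2)}\Big).$$
If $|\omega|\le5$, then $|\omega|t_1/2<\pi$. The function $\sin z/z$ is nonnegative and decreasing on $(0,\pi]$, and $\sinh z/z$ is increasing. Hence $R_y(\omega)\ge R_{t_1}(\omega)$ for such $\omega$. By Chebyshev's inequality,
$$\mathbb E\,e^{U_y}\le\mathbb E\,e^{U_{t_1}}+e^{1/7}\Pr(|\Omega|>5)\le0.97+1.16\cdot\frac{0.443}{25}<1.\qquad\square$$

### C.2 REDUCTION TO THE LEMMA

Under PSC, a fixed item receives pairs $a=(j,o)$ that are i.i.d. given its state. Each pair is the outcome of a single mixture detector, with $y_a=y_{j,o}$ and $w_a=w_{j,o}/N$. Put $\varphi(\omega)=\sum_aw_ae^{i\omega y_a}$ and $H_n=\mathcal H_n(\mathrm{PSC})$. The probabilities in (2) telescope, so by (3) and (5),
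$$H_n=\sum_{a_1,\dots,a_n}w_{a_1}\cdots w_{a_n}\,g(y_{a_1}+\dots+y_{a_n})=\mathbb E\,\varphi(\Omega)^n.\tag{11}$$

The sequence $H_n$ is convex. Indeed, if $O_1,O_2,\dots$ are the observed pairs and $\mathrm{Ent}$ is Shannon entropy, then
$$H_n-H_{n+1}=\mathrm{Ent}(O_{n+1}\mid O_1,\dots,O_n)-\mathrm{Ent}(O_1\mid Z_i).$$
This is nonincreasing in $n$, by exchangeability and because conditioning reduces entropy.

Let $M$ be Poisson with mean $T$. Jensen's inequality and $|\varphi|\le1$ give
$$H_T\le\mathbb E\,H_M=\mathbb E\,e^{T(\varphi(\Omega)-1)}\le\mathbb E\,e^{-T(1-\operatorname{Re}\varphi(\Omega))}.$$
Put $v_a=Tw_aD(y_a)$, so that $\sum_av_a=v$. By (1), omitting outcomes with $y_a=0$,
$$T\big(1-\operatorname{Re}\varphi(\omega)\big)=\sum_av_aR_{y_a}(\omega).$$

The case $v=0$ is trivial. Otherwise let $s=\min\{v,1\}$. We use, in turn, convexity of the exponential together with $R\ge0$, concavity of $z^s$, and Lemma C.1:
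$$H_T\le\sum_a\frac{v_a}v\,\mathbb E\,e^{-sR_{y_a}(\Omega)}\le\sum_a\frac{v_a}v\big(\mathbb E\,e^{-R_{y_a}(\Omega)}\big)^s\le e^{-s}.\qquad\square$$

## D PROOF OF THEOREM 4.2

Let $u_j=1-\sum_ow_{j,o}$ and $u=\frac1N\sum_ju_j$. By (2), detector $j$ decreases $\operatorname{sech}x$ in expectation by $u_j\operatorname{sech}x\le u_j$. Also $\operatorname{sech}^2x=4b(1-b)\le h(b)$. Summing over items and rounds and applying Jensen's inequality gives
$$Tu\ge1-\sqrt{\mathcal H_T(\pi)}.$$
Equation (11) and $g\le1$ then give
$$\mathcal H_S(\mathrm{PSC})\le(1-u)^S\le\exp\Big(-\frac ST\big(1-\sqrt{\mathcal H_T(\pi)}\big)\Big).\tag{12}$$
This proves the first claim.

In the first example of §5.1, GOLD PANNING needs $\lceil(1-\varepsilon)N\rceil$ rounds. PSC needs $(1+o(1))N\ln(1/\varepsilon)$ rounds as $N\to\infty$. □

## E PROOF OF THEOREM 4.3

**Upper bound.** Keep $u_j$ and $u$ from Appendix D. Mutual information is concave in the prior and vanishes at $p=0$. The first inequality of (12) therefore implies
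$$\mathcal I_T(\mathrm{PSC})\ge2pN(1-e^{-Tu}).\tag{13}$$

Now fix a policy and an item $i$. Let $\Lambda$ be the item's accumulated likelihood ratio, and let $\mathbb E_0$ denote expectation given $Z_i=0$. Under this conditioning, a test by detector $j$ multiplies $\Lambda$ by a factor $L=P_j(o)/Q_j(o)$ of mean one. Given the past, the expected decrease of $\Lambda/(1+\Lambda)$ is
$$\mathbb E_{Q_j}\frac{\Lambda^2(L-1)^2}{(1+\Lambda)^2(1+\Lambda L)}\le\mathbb E_{Q_j}(\sqrt L-1)^2=2u_j.$$
Here we used $\Lambda(1+\sqrt L)^2\le(1+\Lambda)(1+\Lambda L)$, which follows from Cauchy–Schwarz.

Let $\Lambda_T$ be the final ratio. Since $\mathbb E_0\Lambda_T=1$, the total expected decrease is $\Delta_i/4$, where
$$\Delta_i=\mathbb E_0\frac{(\Lambda_T-1)^2}{1+\Lambda_T}.$$
For nonnegative variables, $\mathbb E_0\le2\,\mathbb E$. Summing over rounds and items therefore gives $\sum_i\Delta_i\le16NTu$.

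The information about $Z_i$, in nats, is $\mathbb E_0F(\Lambda_T)$, where
$$F(z)=pz\ln z-(1-p+pz)\ln(1-p+pz).$$
We have $F(1)=F'(1)=0$ and $F''(z)\le p/z$, so
$$F(z)\le p(z\ln z-z+1)\le p(z-1)^2.$$
Also $F'\le p\ln(1/p)$, so $F(z)\le p\ln(1/p)(z-1)$ for $z\ge1$.

Put $\ell=\max\{1,\ln(1/p)\}$. Using the first bound for $z\le2$ and the second for $z\ge2$ gives
$$F(z)\le3p\ell\,\frac{(z-1)^2}{1+z}.$$
The total information is thus at most $48Np\ell\,Tu$ nats. It is also at most the prior entropy, which is at most $2Np\ell$ nats. Comparing with (13) bounds the ratio by $O(\ell)$.

**Lower bound.** Take one detector with $(\mathrm{TPR},\mathrm{FPR})=(1,1/2)$, make the others useless, and let $T=5N$.

Under PSC, the Kullback–Leibler divergence of an item's observations in state 1 from those in state 0 is $T/N=5$ bits. Mutual information is at most the average divergence from any fixed reference law. Taking the state-0 law as reference gives $\mathcal I_T(\mathrm{PSC})\le5pN$.

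The adaptive policy tests the items in turn. It leaves an item after a 0, or after $k=\lceil2\log_2(1/p)\rceil$ consecutive 1s. The expected number of tests per item is at most $2+pk<4$. By the law of large numbers, it finishes within $5N$ rounds with probability $1-o(1)$ as $N\to\infty$.

Declaring relevant exactly the items that gave $k$ consecutive 1s errs with probability at most $p^2+o(1)$ per item. By Fano's inequality, the supremum in the theorem is at least
$$\frac{h(p)-h(p^2)}{5p}=\Omega\big(\log(1/p)\big).\qquad\square$$

## F LIMITATIONS

**Objective and prior.** The results concern expected entropy under independent priors. They do not bound exact top-$k$ accuracy with a fixed sparse ground truth, so they do not contradict the empirical savings reported by Byerly & Khashabi (2025).

**Detector model.** We assume known, stationary detectors with conditionally independent outcomes. PSC uses the calibration when it updates beliefs.

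**Best non-adaptive schedule.** For binary detectors, $1-1/e$ is the exact guarantee of shuffling. We have not determined whether a schedule tailored to a binary profile has a better worst-case guarantee, since the example in §5.1 that rules this out uses three outcomes.
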